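\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\one}{\mathbf 1}

\title{Two Degrees of Freedom: Exact Inference under a\\
Light-Tailed Policy Design for Stochastic Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the data produced by the Upper Confidence Bound policy with bonus $c/n$, which Simchi-Levi, Zheng and Zhu designed to combine worst-case optimal regret with a light regret tail. When this policy is tuned for minimax regret, its pull counts stay random in the limit and the usual normal theory does not apply. We show that it obeys an exact chi-square law instead. For Brownian rewards, the sum of the $K$ squared $z$-statistics plus one observable nonnegative term is exactly $\chi^2_{K+2}$, for every mean vector, every horizon and every $c$. A fixed design would give $\chi^2_K$, so adaptivity costs two degrees of freedom, whatever the number of arms. The law follows from a closed form for the joint density of the pull counts and sample means. We also obtain exact pivots for any subset of arms and for the gaps, and unbiased estimators. With many arms, ordinary two-sided Wald intervals become valid on average over the arms, even where the central limit theorem fails. In discrete time, the laws hold exactly for Gaussian rewards under a randomized version of the policy. For the unmodified policy with subGaussian rewards and $K=T^{o(1)}$, they hold with error $O(T^{-1/18})$ uniformly over instances. One policy thus has $O(\sqrt{KT})$ expected regret, an exponential regret tail, and closed-form confidence sets with polynomially small coverage error.
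\end{abstract}

\section{Introduction}

A stochastic multi-armed bandit (MAB) experiment has two outputs. One is the reward collected while it runs, which is measured by regret. The other is a data set, from which someone will later report how good each arm is. The second output is hard to use because each sample size was determined by the samples themselves. Sample means are biased, and textbook confidence intervals can have the wrong coverage \citep{nie2018,zhang2020}.

For the first output, \citet{slzz2022} found a simple way to control risk. They replaced the usual $1/\sqrt n$ bonus of the Upper Confidence Bound (UCB) policy by a bonus $c/n$, where $n$ is the number of pulls of the arm. The expected regret stays worst-case optimal, and the regret tail becomes exponential. With $K$ arms, horizon $T$ and $c$ of order $\sqrt{T/K}$, the expected regret has the minimax order $\sqrt{KT}$ \citep{lee2026}. The applications that call for such a policy usually need the second output too.
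\begin{itemize}
\item A clinical trial should rarely give a poor treatment to many patients. It must also end with a test or an interval whose error rate is known.
\item A firm that tries hundreds of designs wants to avoid a large loss during the test. Afterwards it needs an error bar for each design, including those that were dropped early.
\end{itemize}

Existing theory is discouraging here. The standard route to classical inference is \emph{stability}, meaning that each pull count is asymptotically deterministic \citep{laiwei1982}. Minimax optimal policies are not stable \citep{praharaj2025,chenlu2026}. This leads to our question. \textbf{\emph{What is the distribution of the usual test statistics under the $c/n$ bonus, and can it be used without knowing the instance?}} We find that this bonus makes the experiment exactly solvable, and that the answer can be read from a chi-square table.

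\subsection{Our Contributions}

We first work with Brownian rewards and then return to discrete time.
\begin{enumerate}
\item For two arms, we compute the whole regret distribution. We also show that the squared two-sample $z$-statistic, plus a multiple of the distance between the two final indices, is exactly $\chi^2_3$ (Theorem~\ref{thm:two}).

\item For $K$ arms, we give the joint density of the pull counts and sample means in closed form (Theorem~\ref{thm:law}). From it we derive our main result, an exact $\chi^2_{K+2}$ pivot, together with versions for any subset of arms and for the gaps (Theorem~\ref{thm:pivot}). No stability is needed. The laws hold even when $c$ is so small that the policy is nearly greedy.

\item We show that the two extra degrees of freedom are shared among the arms. On every instance, the uncorrected two-sided Wald intervals have average coverage error at most $3K^{-1/3}$, although the $z$-statistics can remain skewed as $K\to\infty$ (Theorem~\ref{thm:many}). The one-arm property behind this characterizes the bonus $c/n$ (Proposition~\ref{prop:unique}).

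\item We carry the results to discrete time. For Gaussian rewards with known variances, a randomized version of the policy satisfies them exactly for all $T>K$ (Theorem~\ref{thm:gauss}). The unmodified policy satisfies the chi-square laws with error $O(T^{-1/18})$, for subGaussian rewards with estimated variances and $K=T^{o(1)}$ (Theorem~\ref{thm:discrete}).
\end{enumerate}

\subsection{Related Work}

\citet{fanglynn2021} showed that asymptotically optimal bandit policies have heavy regret tails. \citet{slzz2022} introduced the $c/n$ bonus as a remedy, and \citet{slzz2023} determined the order of the trade-off between expectation and tail. \citet{lee2026} removed the logarithmic factors. These papers prove inequalities for regret. We prove identities for the distribution of the data.

The closest work on inference uses stability. \citet{kalvit2021} and \citet{khamaru2024} proved that standard UCB is stable, and hence that its $z$-statistics are asymptotically normal. With the usual tuning and fixed $K$, \citet[Corollary~4.3]{han2024} bound the coverage error of Wald intervals by $O((\ln\ln T/\ln T)^{1/6})$. They also show that the worst-case regret is at least of order $\sqrt{KT\ln T}$. \citet{wang2026} compute the leading bias of the $z$-statistics for a class of index policies and find that it decays slowly. \citet{praharaj2025} proved that many minimax optimal index policies are unstable. \citet{chenlu2026} showed that sublinear worst-case regret times the worst-case standard deviation of the pull counts is $\Omega(T^{3/2})$. \citet{fan2024} obtain normal limits for a variance-aware policy even when one count is unstable. Our laws hold in regimes with no normal limit. Compared with the guarantee for standard UCB, they remove the logarithm from the regret and give a polynomial coverage error. The price is one correction term and a larger critical value.

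Other approaches reweight randomized designs \citep{hadad2021}, resample the experiment \citep{nair2023}, or use time-uniform bounds that are valid for every policy and carry an iterated logarithm \citep{howard2021}. Diffusion limits of bandit policies are usually described by stochastic differential equations \citep{wager2021}. We know of no earlier closed-form exact pivot for a fully adaptive policy with minimax regret.

Several ingredients are classical. Defining a continuous-time index policy by equalizing running minima goes back to \citet{mandelbaum1987} and \citet{elkaroui1994}. Passage times of Brownian motion through lines of varying slope appear in \citet{groeneboom1983}. The one-arm ancestor of our pivot is the chi-square property of the inverse Gaussian law \citep{tweedie1957,shuster1968}: if a Brownian motion $W$ is stopped at the time $\tau$ when it first meets a line $yn-c$ with $c,y>0$, then $W(\tau)^2/\tau\sim\chi^2_1$. In a bandit experiment the slope is random, depends on all arms and can be negative, and the horizon interrupts one arm. We show that these effects together amount to exactly two degrees of freedom.

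\subsection{Organization and Notation}

Section~\ref{sec:setup} defines the two models. Section~\ref{sec:two} treats two arms and Section~\ref{sec:general} treats $K$ arms. Section~\ref{sec:discrete} returns to discrete time, and Section~\ref{sec:conclusion} concludes. Complete proofs are in the appendix.

We write $[K]=\{1,\dots,K\}$. The variable $G$ is standard normal, with density $\varphi$. We write $X\preceq Y$ if $\PP(X>x)\le\PP(Y>x)$ for all $x$. A \emph{pivot} is a function of the data and the parameters whose law does not depend on the parameters.

\section{The Setup}\label{sec:setup}

There are $K\ge2$ arms and $T>K$ periods. The $m$th pull of arm $k$ returns $\theta_k+\epsilon_{k,m}$, where $\theta\in[0,1]^K$. The noises are independent, and identically distributed within each arm. They have variance $\sigma_k^2>0$ and satisfy $\EE e^{t\epsilon_{k,m}}\le e^{\sigma^2t^2/2}$ for all real $t$. Let $\hat\theta_k(m)$ be the average of the first $m$ rewards of arm $k$. Its index and the running minimum of its index are
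\[
I_k(m)=\hat\theta_k(m)+\frac cm,\qquad M_k(m)=\min_{i\le m}I_k(i),\qquad I_k(0)=M_k(0)=+\infty .
\]
We call $c>0$ the \emph{credit}, since the index is the sample mean after $c$ is added to the arm's total reward. In each period UCB pulls an arm with the largest current index. Theorem~4 of \citet{slzz2022} takes $c=\sigma\sqrt{\eta T\ln T}$, and their Theorem~5 with $\eta_2=0$ takes $c=\sigma\sqrt{\eta_1T\ln T/K}$.

Let $n_k$ be the final number of pulls of arm $k$, and let $\hat\theta_k=\hat\theta_k(n_k)$. Arm $k$ had the largest index at each of its pulls, so
\begin{equation}\label{eq:balance}
M_k(n_k-1)\ge M_j(n_j)\qquad\text{for all }j\ne k .
\end{equation}
Put $\theta_*=\max_k\theta_k$ and $\Delta_k=\theta_*-\theta_k$. The pseudo regret is $R=\sum_kn_k\Delta_k$. The next lemma is, up to constants, Theorem~1 of \citet{lee2026}. We include a short proof for completeness.

\begin{lemma}\label{lem:regret}
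We have $\EE R\le K+2Kc+\sigma^2T/c$, and $\PP(R>K+2Kc+x\sigma^2T/c)\le2e^{-x/2}$ for all $x\ge0$.
\end{lemma}

In particular, $c=\sigma\sqrt{T/K}$ gives expected regret at most $K+3\sigma\sqrt{KT}$ and an exponential tail on that scale.

\subsection{Rebound, Corrected Statistic, Brownian Model}

{\noindent\bf 1. Rebound.} The rebound of arm $k$ is the amount by which its final index exceeds its lowest index:
\[
v_k=I_k(n_k)-M_k(n_k)\ge0 .
\]
It is computed from the data alone. An arm with $v_k>0$ is called \emph{active}.

\smallskip
{\noindent\bf 2. Corrected statistic.} The usual $z$-statistic and its corrected square are
\begin{equation}\label{eq:Q}
Z_k=\frac{\sqrt{n_k}\,(\hat\theta_k-\theta_k)}{\sigma_k},\qquad Q_k=Z_k^2+\frac{4c\,v_k}{\sigma_k^2}.
\end{equation}

{\noindent\bf 3. Brownian model.} Here sampling arm $k$ for a real time $m$ yields the total reward $\theta_km+\sigma_kW_k(m)$, where the $W_k$ are independent standard Brownian motions. We allow any $\theta\in\RR^K$ and any real $T>0$. We also allow each arm its own credit $c_k>0$, which then replaces $c$ in \eqref{eq:Q}. Thus
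\[
I_k(m)=\theta_k+\frac{\sigma_kW_k(m)+c_k}{m},\qquad M_k(m)=\inf_{0<t\le m}I_k(t).
\]
The UCB allocation is defined by the continuous form of \eqref{eq:balance}:
\begin{equation}\label{eq:alloc}
n_1+\dots+n_K=T,\qquad M_1(n_1)=\dots=M_K(n_K)=:\lambda .
\end{equation}
We call $\lambda$ the \emph{level}. Theorem~\ref{thm:discrete} shows that this model is the limit of the discrete one.

\begin{lemma}\label{lem:wellposed}
Almost surely, \eqref{eq:alloc} has a unique solution in $(0,\infty)^K$ for every $T>0$, and each $n_k$ is continuous and nondecreasing in $T$. In both models, at most one arm is active.
\end{lemma}

We write $J$ for the active arm, with $J=0$ if there is none. Sections~\ref{sec:two} and~\ref{sec:general} concern the Brownian model.

\section{The Basic Case: Two-armed Bandit}\label{sec:two}

With the bonus $c/n$, the index falls to a value $y$ exactly when the total reward meets the line $yn-c$. Crossings of straight lines can be computed, which gives the following two classical facts.

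\begin{lemma}\label{lem:one}
Consider one arm and drop its subscript.
\begin{enumerate}
\item For fixed $m>0$, $I(m)$ is normal with mean $\theta+c/m$ and variance $\sigma^2/m$. The variable $I(m)-M(m)$ is independent of $I(m)$ and is exponential with rate $2c/\sigma^2$.
\item For fixed $y\in\RR$, the time $\tau(y)=\inf\{m:I(m)\le y\}$ has the possibly defective density
\[
\frac{c}{\sigma m^{3/2}}\,\varphi\!\left(\frac{\sqrt m\,(y-c/m-\theta)}{\sigma}\right),\qquad m>0 .
\]
Almost surely, $M(m)<y$ for all $m>\tau(y)$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:two}
Let $K=2$, $\sigma_1=\sigma_2=\sigma$, $c_1=c_2=c$ and $\Delta=\theta_1-\theta_2$.
\begin{enumerate}
\item Let $E_1,E_2$ be standard exponential variables, with $G,E_1,E_2$ independent. For $0<m<T$,
\[
\PP(n_2>m)=\PP\left(\sigma\sqrt{\frac1m+\frac1{T-m}}\;G+\frac{\sigma^2}{2c}(E_1-E_2)>\Delta+\frac c{T-m}-\frac cm\right).
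\]
\item For all $\theta,\sigma,c$ and $T$,
\[
\frac{(\hat\theta_1-\hat\theta_2-\Delta)^2}{\sigma^2(1/n_1+1/n_2)}+\frac{4c}{\sigma^2}\,\bigl|I_1(n_1)-I_2(n_2)\bigr|\ \sim\ \chi^2_3 .
\]
\end{enumerate}
\end{theorem}

When $\Delta>0$ we have $R=\Delta n_2$, so the first item gives the whole regret distribution. The exponential tail found by \citet{slzz2022} corresponds to the term $E_1-E_2$. The same formula shows the instability. If $\Delta=0$ and $c=\sigma\sqrt T$, then $n_2/T$ has a nondegenerate law that does not depend on $T$.

The second item holds despite this instability. Dropping its nonnegative second term shows that
\[
\hat\theta_1-\hat\theta_2\ \pm\ 2.80\,\sigma\sqrt{1/n_1+1/n_2}
\]
covers $\Delta$ with probability at least $95\%$, for every gap, credit and horizon.

\section{The General Case: Multi-armed Bandit}\label{sec:general}

\subsection{The Joint Law}

We describe the end of the experiment by the \emph{state} $(J,\lambda,v_J,n)$. It determines the sample means through
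\begin{equation}\label{eq:means}
\hat\theta_k=\lambda+v_k-c_k/n_k ,
\end{equation}
so each $Q_k$ is a function of the state and the parameters.

\begin{theorem}\label{thm:law}
For every $T>0$, almost surely exactly one arm is active. On the event $\{J=j\}$, the vector $(\lambda,v_j,(n_k)_{k\ne j})$ has the density
\begin{equation}\label{eq:density}
p_j=\frac{2n_j^2}{\sigma_j^2}\left(\prod_{k=1}^K\frac{c_k}{\sqrt{2\pi}\,\sigma_kn_k^{3/2}}\right)\exp\left(-\frac12\sum_{k=1}^KQ_k\right).
\end{equation}
Here $\lambda\in\RR$, $v_j>0$, $n_j=T-\sum_{k\ne j}n_k$, and all $n_k$ are positive.
\end{theorem}

{\noindent\bf Proof Idea.} While arm $j$ is active, every other arm waits at the moment when its index first reached $\lambda$. We therefore run the experiment on the clock of arm $j$. Given its sample size and running minimum, the other sample sizes are independent passage times, and Lemma~\ref{lem:one} supplies every factor of \eqref{eq:density}. Calendar time and the clock of arm $j$ advance at the same speed while $j$ is active, so the change of clock has Jacobian one.

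\subsection{Adaptivity Costs Two Degrees of Freedom}

Let $Q=(Q_1,\dots,Q_K)$. Let $\xi=(\xi_1,\dots,\xi_K)$ have independent $\chi^2_1$ coordinates. This is the law of the squared $z$-statistics under a fixed design. Let $\zeta\sim\chi^2_2$ be independent of everything else.

\begin{theorem}\label{thm:pivot}
The following hold for all means, variances, credits and horizons.
\begin{enumerate}
\item $\sum_{k=1}^KQ_k\sim\chi^2_{K+2}$. More generally, for every fixed nonempty $A\subseteq[K]$,
\[
\sum_{k\in A}Q_k+\zeta\,\one\{J\notin A\}\ \sim\ \chi^2_{|A|+2}.
\]
\item The corrected analysis-of-variance statistic satisfies
\[
Q^\circ:=\min_{\mu\in\RR}\sum_{k=1}^K\frac{n_k(\hat\theta_k-\theta_k-\mu)^2}{\sigma_k^2}+\sum_{k=1}^K\frac{4c_kv_k}{\sigma_k^2}\ \sim\ \chi^2_{K+1}.
\]
\item Suppose $F:[0,\infty)^K\to\RR$ is nondecreasing and $1$-Lipschitz in each coordinate. Then
\[
F(\xi)\ \preceq\ F(Q)\ \preceq\ F(\xi)+\zeta .
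\]
\end{enumerate}
\end{theorem}

{\noindent\bf Proof Idea.} For given credits, the policy does not use the variances. So \eqref{eq:density} integrates to one whatever they are. Dividing each $\sigma_k^2$ by $1+2s_k$ and comparing total masses gives
\begin{equation}\label{eq:laplace}
\EE\left[(1+2s_J)\,e^{-\sum_ks_kQ_k}\right]=\prod_{k=1}^K(1+2s_k)^{-1/2}\qquad\text{for all }s\in[0,\infty)^K .
\end{equation}
The two extra degrees of freedom come from the single extra factor $\sigma_j^{-2}$ in \eqref{eq:density}.

\smallskip
{\noindent\bf Remarks.}
\begin{enumerate}
\item The first item gives an exact confidence ellipsoid for any subset of the means, with no dependence on the other means. It is the usual Wald ellipsoid with a data-dependent radius. The second item gives an exact confidence set for the gaps and an exact test that all means are equal.
\item An exact set of level $1-\alpha$ is empty when the rebound is very large, which has probability at most $\alpha$. Omitting $\zeta$ and the rebound gives a conservative set that is never empty, since $\sum_{k\in A}Z_k^2\preceq\chi^2_{|A|+2}$. At the $95\%$ level, its radius exceeds the fixed-design radius by $43\%$ for one arm, $7\%$ for ten arms and $1\%$ for a hundred arms.
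\item The third item with $F=\max$ gives simultaneous intervals, since $\max_kZ_k^2\preceq\max_k\xi_k+\zeta$. These remain valid for an arm selected after the data are seen.
\end{enumerate}

Varying the credits instead of the variances removes the bias of the sample means. The argument is a relative of the path counting of \citet{girshick1946}.

\begin{corollary}\label{cor:unbiased}
The estimators $\tilde\theta_k=\hat\theta_k-2v_k+\sigma_k^2/c_k$ are unbiased for $\theta_k$ and pairwise uncorrelated. Their variances are $\sigma_k^2\,\EE[1/n_k]+\sigma_k^4/c_k^2$.
\end{corollary}

\subsection{Valid Wald Intervals without Normality}

Theorem~\ref{thm:pivot} gives $\EE Q_k=1+2\PP(J=k)$. An arm therefore pays only in proportion to its chance of being active, and these chances sum to one. Define the largest coverage error of the ordinary two-sided Wald interval for arm $k$ by
\[
d_k=\sup_{q\ge0}\bigl|\PP(|Z_k|\le q)-\PP(|G|\le q)\bigr| .
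\]

\begin{theorem}\label{thm:many}
\leavevmode
\begin{enumerate}
\item For all means, variances, credits and horizons, $d_k\le3\,\PP(J=k)^{1/3}$. Consequently $K^{-1}\sum_kd_k\le3K^{-1/3}$.
\item Let all arms have the same mean, variance $\sigma^2$ and credit $\kappa\sigma\sqrt{T/K}$, with $\kappa>0$ fixed. As $K\to\infty$, $Kn_1/T$ converges in law to an inverse Gaussian variable with mean $1$ and variance $\kappa^{-2}$. Moreover, $Z_1$ converges in law to the density
\[
\left(1-\frac{z}{\sqrt{z^2+4\kappa^2}}\right)\varphi(z).
\]
\end{enumerate}
\end{theorem}

In the second item the policy has minimax regret, the pull counts are unstable, and the central limit theorem fails. One-sided Wald intervals keep the wrong coverage in the limit. Yet the limiting density, which is familiar from inverse Gaussian theory \citep{chhikara1989}, differs from $\varphi$ by an odd function. The errors in the two tails cancel at every confidence level.

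\smallskip
{\noindent\bf Why this bonus?} In that limit, an arm is sampled until its index falls to a fixed level above its mean. We can ask which bonuses produce the same cancellation under such sampling.

\begin{proposition}\label{prop:unique}
Let $b$ be a decreasing bijection of $(0,\infty)$ onto itself with $nb(n)^2/\ln\ln(1/n)\to\infty$ as $n\to0$. Let $\tau_y=\inf\{n>0:W(n)/n+b(n)\le y\}$. Then $W(\tau_y)^2/\tau_y\sim\chi^2_1$ for every $y>0$ if and only if $b(n)=c/n$ for some $c>0$.
\end{proposition}

The growth condition ensures that the index starts at $+\infty$. The ``if'' part is the theorem of \citet{shuster1968}.

\section{Extension to Discrete Time}\label{sec:discrete}

We now return to the discrete model and mark its quantities with primes. Unprimed quantities refer to the Brownian model with the same means, variances and credit $c$.

\subsection{Gaussian Rewards: Exact Laws}

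Suppose the rewards are Gaussian with known variances. After each pull, join the last two values of the arm's total reward by an independent Brownian bridge with variance parameter $\sigma_k^2$. This needs no knowledge of $\theta$, and it produces the paths of the Brownian model. \emph{Interpolated UCB} always pulls an arm whose interpolated running minimum $M_k$ is largest.

\begin{theorem}\label{thm:gauss}
For all $T>K$ and $c>0$, interpolated UCB satisfies the bounds of Lemma~\ref{lem:regret}. Almost surely, its interpolated data determine the Brownian state at horizon $T-K$. All results of Section~\ref{sec:general} apply exactly to that state.
\end{theorem}

Exact finite-sample inference therefore costs only $K$ units of sampling time.

\subsection{SubGaussian Rewards: Polynomial Accuracy}

Our last result concerns UCB exactly as defined in Section~\ref{sec:setup}.

\begin{theorem}\label{thm:discrete}
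Fix $\sigma\ge\underline\sigma>0$ and sequences $K=T^{o(1)}$ and $c=T^{1/2+o(1)}$. There is a $T_0$ such that the following holds for all $T\ge T_0$, all $\theta\in[0,1]^K$, and all noise laws as in Section~\ref{sec:setup} with $\min_k\sigma_k\ge\underline\sigma$. The discrete and Brownian experiments can be coupled so that, with probability at least $1-T^{-1/18}$, we have $J'=J$ and
\[
|Q^{\circ\prime}-Q^\circ|+\sum_{k=1}^K\left(\left|\frac{n_k'}{n_k}-1\right|+|Z_k'-Z_k|+|Q_k'-Q_k|\right)\le T^{-1/18}.
\]
Consequently, the first two items of Theorem~\ref{thm:pivot} hold for UCB up to Kolmogorov distance $2T^{-1/18}$, and $K^{-1}\sum_kd_k'\le3K^{-1/3}+2T^{-1/18}$. All of this remains true if the discrete statistics use the sample variances in place of $\sigma_k^2$.
\end{theorem}

The range of $c$ includes the minimax tuning and both tunings quoted in Section~\ref{sec:setup}. There is no condition on the gaps. We have not optimized the exponent $1/18$.

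\smallskip
{\noindent\bf Proof Idea.} The allocation is not a continuous function of the reward paths, so approximating the paths is not enough. We absorb the approximation error into the credits. This traps each discrete pull count between two ordered Brownian pull counts with slightly different credits. By \eqref{eq:density} these two have almost the same law, so they are close with high probability. The density also shows that the active arm has many pulls and a rebound that is not too small. The rebound then survives discretization.

\section{Conclusion}\label{sec:conclusion}

The $c/n$ bonus was designed to control the tail of the regret. We have shown that it also makes the sampling distribution of the experiment explicit. After one observable correction, the classical chi-square laws hold with two more degrees of freedom, and this requires neither stability nor any loss in the order of regret.

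Our argument needs a bonus that is exactly $c/n$ with a fixed credit. It does not cover the other designs of \citet{slzz2022}, namely the any-time bonus, the bonus with $\eta_2>0$, successive elimination and the linear bandit policy. It would be interesting to know whether any of them has an exact pivot. For the unmodified policy in discrete time, the true rate of convergence and the case of polynomially many arms also remain open.

\newpage
\section*{Appendix}

\begin{proof}[\bf Proof of Lemma~\ref{lem:regret}]
Let arm $1$ be optimal and put $N_k(m)=\sum_{i\le m}\epsilon_{k,i}$. For $u,y>0$ and either sign, the maximal inequality for exponential supermartingales gives
\[
\PP(\exists m:\ \pm N_k(m)\ge u+ym)\le e^{-2uy/\sigma^2}.
\]
Let $a=cK/T$, $Y=(\theta_*-\inf_mI_1(m))_+$ and $U_k=\sup_{m\ge0}(N_k(m)-am)$. Then $E_0=2cY/\sigma^2$ and each $E_k=2aU_k/\sigma^2$ are stochastically dominated by a standard exponential variable.

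For $k\ne1$, \eqref{eq:balance} gives $I_k(n_k-1)\ge\theta_*-Y$. Hence $(n_k-1)\Delta_k\le c+U_k+(n_k-1)(a+Y)$. Summing over $k$ yields
\[
R\le K+2Kc+\frac{\sigma^2T}{c}X,\qquad X=\frac{E_0}2+\frac1{2K}\sum_{k=1}^KE_k .
\]
Since $X$ is a convex combination of $E_0,\dots,E_K$, we have $\EE X\le1$ and $\EE e^{X/2}\le2$. Both claims follow.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:one}]
The law of $I(m)$ is clear. Fix $v>0$ and condition on $I(m)=x$. The process $t\mapsto t(I(t)-x+v)$ on $[0,m]$ is then a Brownian bridge from $c$ to $mv$ with variance parameter $\sigma^2$. It reaches zero exactly when $I(m)-M(m)\ge v$. By the reflection principle, this has probability $\exp(-2c\cdot mv/(\sigma^2m))=e^{-2cv/\sigma^2}$, which does not depend on $x$.

For the second item, $\tau(y)$ is the first zero of $c+(\theta-y)t+\sigma W(t)$. Its density is given by the Bachelier--L\'evy formula, which is the stated expression. By the strong Markov property, the process takes negative values immediately after $\tau(y)$.
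\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:wellposed}]
Each $M_k$ is continuous and nonincreasing, with $M_k(0+)=\infty$. Call $y$ a \emph{flat level} of arm $k$ if $M_k=y$ on a nondegenerate interval. Every flat level equals $M_k(r)$ for some rational $r$, and $M_k(r)$ has a density by Lemma~\ref{lem:one}. By independence, almost surely no two arms share a flat level. We work on this event.

Let $\lambda$ be the minimum of $\max_kM_k(m_k)$ over positive vectors $m$ with sum $T$. It is attained, because the function is continuous and tends to infinity at the boundary. Let $a_k=\min\{t:M_k(t)\le\lambda\}$ and $b_k=\sup\{t:M_k(t)\ge\lambda\}$. Then $\sum_ka_k\le T$. Also $\sum_kb_k\ge T$, since otherwise a vector with all $m_k>b_k$ would give a smaller value. Any $n\in\prod_k[a_k,b_k]$ with sum $T$ solves \eqref{eq:alloc}.

Let $n$ and $\bar n$ be solutions for $T\le\bar T$, with levels $\lambda$ and $\bar\lambda$. If $\bar n_k<n_k$ for some $k$, then $\bar n_j>n_j$ for some $j$. This forces both $\bar\lambda\ge\lambda$ and $\bar\lambda\le\lambda$, so $j$ and $k$ share a flat level. Hence $\bar n\ge n$. This gives uniqueness and monotonicity. Continuity follows from $\sum_k(\bar n_k-n_k)=\bar T-T$. If $v_k>0$, then $M_k$ is constant near $n_k$, so $\lambda$ is a flat level of arm $k$. This can happen for only one arm.

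In the discrete model, suppose $v_j,v_k>0$ with $j\neq k$. For $i\in\{j,k\}$, let $t_i$ be the last period in which arm $i$ is pulled while its index equals $M_i(n_i)$. After that pull, its index stays strictly above $M_i(n_i)$. Say $t_k<t_j$. The choice at $t_k$ gives $M_k(n_k)\ge M_j(n_j)$, and the choice at $t_j$ gives $M_j(n_j)>M_k(n_k)$. This is a contradiction.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:two}]
If $n_2>m$, then $M_2(m)\ge\lambda\ge M_1(T-m)$. If $n_2\le m$, both inequalities are reversed. The variables $M_2(m)$ and $M_1(T-m)$ are independent and have densities, so $\PP(n_2>m)=\PP(M_2(m)>M_1(T-m))$. By Lemma~\ref{lem:one}, $M_k(t)$ has the law of $\theta_k+c/t+\sigma G/\sqrt t-\sigma^2E_k/(2c)$. This proves the first item.

The second item is the case $K=2$ of the second item of Theorem~\ref{thm:pivot}, proved below. Indeed, the inactive arm has index $\lambda$, so $v_1+v_2=|I_1(n_1)-I_2(n_2)|$.
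\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:law}]
\emph{Step 1: change of clock.} Fix $j$, and let $X_T=(\lambda,v_j,n)$ at horizon $T$. Let $f\ge0$ be continuous with compact support in $\RR\times(0,\infty)^{K+1}$. Set $f=0$ when $v_j=0$ or some count is infinite. For $m>0$, let $\nu(m)$ be the vector with $j$th coordinate $m$ and $k$th coordinate $\tau_k(M_j(m))$ for $k\ne j$. We claim that, almost surely,
\begin{equation}\label{eq:clock}
\int_0^\infty f(X_T)\,dT=\int_0^\infty f\bigl(M_j(m),\,I_j(m)-M_j(m),\,\nu(m)\bigr)\,dm .
\end{equation}

The set $\{m:I_j(m)>M_j(m)\}$ is a countable union of disjoint open intervals. On each of them $M_j$ equals a constant $y$. Keep those intervals for which all $\tau_k(y)$, $k\ne j$, are finite. For $m$ in such an interval, $\nu(m)$ solves \eqref{eq:alloc} with $T=m+\sum_{k\ne j}\tau_k(y)$, and arm $j$ is active. Conversely, suppose $j$ is active at horizon $T$. Then $\lambda$ is not a flat level of any other arm, so $n_k=\tau_k(\lambda)$ for $k\ne j$, and $n=\nu(n_j)$. By uniqueness in Lemma~\ref{lem:wellposed}, $m\mapsto T$ is a bijection from the kept intervals onto the horizons at which $j$ is active. It is a translation on each interval, which proves \eqref{eq:clock}.

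\emph{Step 2: the density.} Take expectations in \eqref{eq:clock}, and write $n_j$ for $m$. By Lemma~\ref{lem:one}, the first two arguments of $f$ have joint density
\[
\frac{\sqrt{n_j}}{\sigma_j}\varphi(Z_j)\cdot\frac{2c_j}{\sigma_j^2}e^{-2c_jv_j/\sigma_j^2}
\]
at $(\lambda,v_j)$. Given these, the passage times are independent with densities $c_k\sigma_k^{-1}n_k^{-3/2}\varphi(Z_k)$. Here each $Z_k$ is expressed through \eqref{eq:means}. The product is $p_j$. Changing variables from $n_j$ to $T=\sum_kn_k$ gives
\[
\int_0^\infty\EE f(X_T)\,dT=\int_0^\infty\left(\int fp_j\,d\lambda\,dv_j\prod_{k\ne j}dn_k\right)dT .
\]
We may multiply $f$ by any continuous nonnegative function of $\sum_kn_k$. Both integrands are continuous in $T$, the left one by Lemma~\ref{lem:wellposed}. They therefore agree for every $T$, which proves \eqref{eq:density}.

\emph{Step 3: some arm is active.} By Lemma~\ref{lem:one} and Fubini's theorem, each set $\{m:I_k(m)=M_k(m)\}$ almost surely has Lebesgue measure zero. Since $dT=\sum_kdn_k(T)$, the set of horizons with no active arm has measure at most
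\[
\sum_k\int\one\{I_k(n_k(T))=M_k(n_k(T))\}\,dn_k(T)=0 .
\]
Hence $\sum_j\int p_j=1$ for almost every $T$. It remains to show that this total mass is continuous in $T$. Expanding the square gives
\[
\sigma_k^2Q_k=n_k(\lambda+v_k-\theta_k)^2-2c_k(\lambda-\theta_k)+2c_kv_k+c_k^2/n_k .
\]
Also $\sum_kn_k(\lambda+v_k-\theta_k)^2\ge T(\lambda-\theta_*)_+^2$. So for $T$ in a compact subset of $(0,\infty)$, there are $a,C>0$ with
\begin{equation}\label{eq:dominate}
p_j\le C\exp\left(-a\Bigl(|\lambda|+v_j+\sum_k1/n_k\Bigr)\right).
\end{equation}
The counts range over a bounded set, so dominated convergence gives the continuity.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:pivot}]
Replace each $\sigma_k^2$ by $\sigma_k^2/(1+2s_k)$. At a fixed state, \eqref{eq:means} is unchanged, so $Q_k$ is multiplied by $1+2s_k$. Thus $p_j$ is multiplied by
\[
(1+2s_j)\,e^{-\sum_ks_kQ_k}\prod_k(1+2s_k)^{1/2}.
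\]
The new density also has total mass one by Theorem~\ref{thm:law}. This proves \eqref{eq:laplace}.

\emph{Item 1.} Take $s_k=s\one\{k\in A\}$ and divide \eqref{eq:laplace} by $1+2s$. We obtain
\[
\EE\left[e^{-s\sum_{k\in A}Q_k}\left(\one\{J\in A\}+\frac{\one\{J\notin A\}}{1+2s}\right)\right]=(1+2s)^{-(|A|+2)/2}.
\]
Since $\EE e^{-s\zeta}=1/(1+2s)$, this is the required equality of Laplace transforms.

\emph{Item 2.} Let $w_k=n_k/\sigma_k^2$ and
\begin{equation}\label{eq:Z0}
Z_0=\frac{\sum_kw_k(\hat\theta_k-\theta_k)}{(\sum_kw_k)^{1/2}}=\frac{\sum_k\sqrt{w_k}\,Z_k}{(\sum_kw_k)^{1/2}},\qquad\text{so that}\qquad\sum_kQ_k=Q^\circ+Z_0^2 .
\end{equation}
By \eqref{eq:means}, changing $\lambda$ shifts all sample means equally. Hence $Q^\circ$ is a function of $(J,v_J,n)$ alone. Given these variables, $Z_0$ is an increasing affine function of $\lambda$, and \eqref{eq:density} is proportional to $e^{-Z_0^2/2}$. So $Z_0$ is standard normal and independent of $Q^\circ$. Dividing Laplace transforms gives $Q^\circ\sim\chi^2_{K+1}$.

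\emph{Item 3.} Equation \eqref{eq:laplace} says that
\begin{equation}\label{eq:stein}
\EE\bigl[f(Q)-2\,\partial_Jf(Q)\bigr]=\EE f(\xi)
\end{equation}
for $f(q)=e^{-s\cdot q}$. By analyticity and continuity, this extends to purely imaginary $s$. Fourier inversion then gives it for $f\in C_c^\infty(\RR^K)$. Multiplying by cutoffs gives it for every bounded smooth $f$ with bounded gradient.

Extend $F$ to $\RR^K$ by taking positive parts of the coordinates. Mollification approximates it uniformly by smooth functions with partial derivatives in $[0,1]$, so we may assume that $F$ is such a function. Let $g$ be smooth, bounded and nondecreasing, with bounded derivative. Taking $f=g\circ F$ in \eqref{eq:stein} gives $\EE g(F(Q))\ge\EE g(F(\xi))$.

For the other inequality let $h(x)=\EE g(x+\zeta)$. Then $h'\ge0$, and integration by parts gives $h-2h'=g$. Taking $f=h\circ F$ gives
\[
\EE g(F(\xi)+\zeta)=\EE\bigl[h(F(Q))-2h'(F(Q))\,\partial_JF(Q)\bigr]\ge\EE g(F(Q)).
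\]
Such functions $g$ determine the stochastic order.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:unbiased}]
Replace each $c_k$ by $c_k+x_k>0$, and put $D_k=\hat\theta_k-2v_k-\theta_k$. At a fixed state, $\sigma_k^2Q_k$ changes by $-2x_kD_k+x_k^2/n_k$. The ratio of the new density to the old one is therefore
\begin{equation}\label{eq:LR}
L_x=\prod_k\left(1+\frac{x_k}{c_k}\right)\exp\left(\frac{x_kD_k}{\sigma_k^2}-\frac{x_k^2}{2\sigma_k^2n_k}\right).
\end{equation}
We have $\EE L_x=1$. By \eqref{eq:dominate}, this identity can be differentiated twice under the expectation near $x=0$. At $x=0$, the gradient of $\ln L_x$ has coordinates $(\tilde\theta_k-\theta_k)/\sigma_k^2$. Its Hessian is diagonal with entries $-c_k^{-2}-(\sigma_k^2n_k)^{-1}$. Differentiating once shows that the gradient has mean zero. Differentiating twice shows that its covariance is minus the expected Hessian.
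\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:many}]
\emph{Item 1.} Let $p=\PP(J=k)$, which is positive by \eqref{eq:density}. Theorem~\ref{thm:pivot} gives $\EE Q_k=1+2p$ and $\xi_k\preceq Q_k$. Couple the two variables so that $\xi_k\le Q_k$. Then $\PP(Q_k-\xi_k>t)\le2p/t$. The density of $\xi_k$ is decreasing, so any interval of length $t$ has $\xi_k$-probability at most $\sqrt{2t/\pi}$. With $t=4p^{2/3}$ we get
\[
\PP(Z_k^2>x)\le\PP(Q_k>x)\le\PP(\xi_k>x)+\sqrt{2t/\pi}+2p/t\le\PP(\xi_k>x)+3p^{1/3}.
\]
In the other direction, $Z_k^2=Q_k$ unless $J=k$, so $\PP(Z_k^2>x)\ge\PP(\xi_k>x)-p$. The bound on the average follows from concavity and $\sum_k\PP(J=k)=1$.

\emph{Item 2.} By shifting and Brownian scaling, assume $\theta=0$, $\sigma=1$, $T=K$ and $c=\kappa$. Use the same sequence $W_1,W_2,\dots$ for all $K$. For $y>0$ we have $\EE\tau_k(y)=\kappa/y$. If $\lambda\le y$ then $\sum_k\tau_k(y)\le K$, and if $\lambda>y$ then $\sum_k\tau_k(y)>K$. The law of large numbers gives $\lambda\to\kappa$ almost surely.

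By Lemma~\ref{lem:one}, $M_1$ equals $\kappa$ only at $\tau=\tau_1(\kappa)$. Hence $n_1\to\tau$ and $Z_1\to\kappa(\sqrt\tau-1/\sqrt\tau)$. With $z=\kappa(\sqrt m-1/\sqrt m)$, the density of $\tau$ is $\kappa m^{-3/2}\varphi(z)$, which is the stated inverse Gaussian law. Since $dz/dm=\kappa(m+1)/(2m^{3/2})$, the limit of $Z_1$ has density $2\varphi(z)/(m+1)$. Finally, $z/\sqrt{z^2+4\kappa^2}=(m-1)/(m+1)$.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:unique}]
We prove the ``only if'' part by integrating over the parameter, as in \citet{woodroofe1986}. The law of the iterated logarithm gives $\tau_y>0$. Also $\tau_y<\infty$, because $W(n)/n+b(n)\to0$ as $n\to\infty$.

The time $\tau_y$ is the first time at which $W(n)-yn$ meets the curve $-nb(n)$, and this curve does not depend on $y$. The likelihood ratio of drift $-y$ to drift $0$ at a meeting time $n$ is $\exp(ynb(n)-y^2n/2)$. So there is a locally finite measure $\mu$ on $(0,\infty)$, independent of $y$, with
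\[
\PP(\tau_y\in dn)=\sqrt n\,\varphi\bigl(\sqrt n\,(y-b(n))\bigr)\,\mu(dn).
\]
Put $Z_y=W(\tau_y)/\sqrt{\tau_y}=\sqrt{\tau_y}\,(y-b(\tau_y))$. Let $\psi\in C_c^\infty(0,\infty)$ be nonnegative, and let $g$ be bounded, even and nonnegative. Substituting $z=\sqrt n\,(y-b(n))$ gives
\[
\int\psi(y)\,\EE g(Z_y)\,dy=\int H(z)g(z)\varphi(z)\,dz,\qquad H(z)=\int\psi\bigl(b(n)+z/\sqrt n\bigr)\,\mu(dn).
\]
For $|z|\le1$, the last integrand vanishes outside a fixed compact subset of $(0,\infty)$. Hence $H$ is smooth on $(-1,1)$.

If $Z_y^2\sim\chi^2_1$ for all $y>0$, then $H(z)+H(-z)=2\int\psi$ on this interval. At $z=0$, this says that $b$ maps $\mu$ to Lebesgue measure on $(0,\infty)$. The identity $H''(0)=0$ then reads $\int\psi''(y)/b^{-1}(y)\,dy=0$ for every such $\psi$. So $1/b^{-1}$ is affine. It is positive and tends to zero as $y\to0$, so it equals $y/c$ for some $c>0$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:gauss}]
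By the definition of the policy, $M_k(n_k'-1)\ge M_j(n_j')$ for all $j\ne k$. The proof of Lemma~\ref{lem:regret} now applies with the infimum in $Y$ taken over real $m$, because the same maximal inequality holds for Brownian motion.

Let $n$ solve \eqref{eq:alloc} at horizon $T-K$, and suppose $n_j>n_j'$ for some $j$. Since $\sum_k(n_k'-1-n_k)=0$, some $k\ne j$ has $n_k<n_k'-1$. Then
\[
\lambda=M_k(n_k)\ge M_k(n_k'-1)\ge M_j(n_j')\ge M_j(n_j)=\lambda .
\]
So $j$ and $k$ share a flat level, which has probability zero. Hence $n\le n'$, and the unique solution can be found from the observed parts of the paths.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:discrete}]
Let $\gamma>0$ be a small absolute constant, and put
\[
\ell=T^\gamma,\qquad\varepsilon=T^{-1/16},\qquad\delta=T^{-1/17}.
\]
We write $a\lessapprox b$ if $a\le\ell^Cb$ for all large $T$, where $C$ is an absolute constant independent of $\gamma$. Here ``large'' depends only on $\gamma,\sigma,\underline\sigma$ and the two sequences. In particular, $K$, $\ln T$, $c/\sqrt T$, $\sqrt T/c$ and all constants are $o(\ell)$.

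\emph{Step 1: coupling.} We use the following theorem of \citet{sakhanenko1985}. For each $p>2$ there is a constant $C_p$ such that independent centered variables $X_1,\dots,X_T$ can be coupled with independent centered normal variables $Y_i$ of the same variances so that
\[
\EE\max_{m\le T}\Bigl|\sum_{i\le m}(X_i-Y_i)\Bigr|^p\le C_p\sum_{i\le T}\EE|X_i|^p .
\]
Apply it to each arm independently with $p=4/\gamma$, and extend the Gaussian walks to Brownian motions $B_k=\sigma_kW_k$. Recall that $N_k(m)=\sum_{i\le m}\epsilon_{k,i}$. Let $\mathcal G$ be the event that, for all $k$, all integers $1\le m\le T$ and all reals $0\le s\le t\le T$,
\[
|N_k(m)-B_k(m)|\le\ell,\qquad|\epsilon_{k,m}|\le\ell,\qquad|B_k(t)-B_k(s)|\le\ell\sqrt{1+t-s},
\]
and the sample variance of the first $m$ rewards (with divisor $m$) is within $\ell/\sqrt m$ of $\sigma_k^2$. Markov's inequality, subGaussian and Bernstein tail bounds, and a union bound give $\PP(\mathcal G)\ge1-1/T$. By Theorem~\ref{thm:pivot}, the event $\mathcal H=\{\sum_kQ_k\le\ell\}$ also has probability at least $1-1/T$.

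On $\mathcal G$, every Brownian allocation with credits in $[c/2,2c]$ satisfies
\begin{equation}\label{eq:minpulls}
n_k\ge c/6\qquad\text{for all }k .
\end{equation}
Indeed, some arm $j$ has $n_j\ge T/K$, so $\lambda\le I_j(n_j)\le2$. For each $k$ there is a $t\le n_k$ with $I_k(t)=\lambda$. Thus $c/2\le2t+\ell\sqrt{1+t}$, which forces $t\ge c/6$.

\emph{Step 2: trapping the discrete counts.} Let $I_k^\pm$ and $M_k^\pm$ be the Brownian index and running minimum with credit $c\pm4\ell$. On $\mathcal G$,
\begin{equation}\label{eq:trap}
M_k^-(m)<M_k'(m)<M_k^+(m)\qquad\text{for all integers }1\le m\le T .
\end{equation}
The first inequality holds because $I_k^-<I_k'$ at the integers. For the second, take a real $t\in(0,m]$ and let $i=\lceil t\rceil$. Then
\[
\frac ti\bigl(N_k(i)+c\bigr)\le N_k(i)+\frac{|N_k(i)|}i+c\le B_k(t)+c+(2+\sqrt2)\ell,
\]
so $I_k'(i)<I_k^+(t)$.

Fix $k$. Let $n^+$ be the Brownian allocation with credit $c+4\ell$ for arm $k$ and $c-4\ell$ for the others. Let $n^-$ be the allocation with the signs reversed. We claim that
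\begin{equation}\label{eq:sandwich}
n_k^-\le n_k\le n_k^+\quad\text{almost surely},\qquad n_k^--K\le n_k'\le n_k^++1\quad\text{on }\mathcal G .
\end{equation}
If $n_k'>n_k^++1$, then some $j\ne k$ has $n_j'<n_j^+$. By \eqref{eq:trap},
\[
M_k'(n_k'-1)<M_k^+(n_k^+)=M_j^-(n_j^+)<M_j'(n_j'),
\]
contradicting \eqref{eq:balance}. If $n_k'<n_k^--K$, then some $j\ne k$ has $n_j'-1>n_j^-$. In that case
\[
M_j'(n_j'-1)<M_j^+(n_j^-)=M_k^-(n_k^-)<M_k'(n_k'),
\]
again a contradiction. The bounds on $n_k$ follow in the same way from $M_i^-<M_i<M_i^+$ and \eqref{eq:alloc}.

\emph{Step 3: the two bounds are close.} Consider \eqref{eq:LR} with all $|x_i|=4\ell$. On $\mathcal G\cap\mathcal H$, \eqref{eq:minpulls} gives $|D_i|\le\sigma\sqrt{\ell/n_i}+\sigma^2\ell/(2c)\lessapprox T^{-1/4}$. Hence $|\ln L_x|\lessapprox T^{-1/4}=\varepsilon^4$ on this event. The total variation distance $\EE(1-L_x)_+$ between the two laws of the state is therefore $\lessapprox\varepsilon^4$. The same bound follows for the laws of $n_k^+$ and $n_k^-$.

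The function $\ln(\max\{1,t\})$ takes values in $[0,\ln T]$ for $t\le T$. So
\[
\EE\bigl[\ln\max\{1,n_k^+\}-\ln\max\{1,n_k^-\}\bigr]\lessapprox\varepsilon^4 .
\]
The integrand is nonnegative, so it exceeds $\varepsilon^3$ with probability $\lessapprox\varepsilon$. Combine this with \eqref{eq:minpulls}, \eqref{eq:sandwich} and a union bound. Outside an event of probability $\lessapprox\varepsilon$,
\begin{equation}\label{eq:counts}
|n_k'/n_k-1|\le2\varepsilon^3\qquad\text{for all }k .
\end{equation}
On $\mathcal G$, \eqref{eq:counts} gives $|N_k(n_k')-B_k(n_k)|\lessapprox\varepsilon^{3/2}\sqrt{n_k}$, and we also have $|B_k(n_k)|\lessapprox\sqrt{n_k}$. Thus $|Z_k'-Z_k|\lessapprox\varepsilon^{3/2}$.

\emph{Step 4: the active arm.} We show that
\begin{equation}\label{eq:active}
\PP(n_J\le\delta T\ \text{ or }\ cv_J\le\delta)\lessapprox\delta .
\end{equation}
Put $z_k=\sqrt{n_k}(\lambda-c/n_k-\theta_k)/\sigma_k$ and $\rho(\lambda,n)=\prod_kc\,\sigma_k^{-1}n_k^{-3/2}\varphi(z_k)$. With $u=v_j\sqrt{n_j}/\sigma_j$ we have $Z_j=z_j+u$, and \eqref{eq:density} becomes
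\begin{equation}\label{eq:factor}
p_j=\frac{2n_j^2}{\sigma_j^2}\,\rho(\lambda,n)\exp\left(-\frac{2cv_j}{\sigma_j^2}-z_ju-\frac{u^2}2\right).
\end{equation}
The measure $\prod_{k\ne j}dn_k$ on $\{\sum_kn_k=T\}$ is the same for all $j$. Let $\Gamma=\{(\lambda,n):\max_k|z_k|\le\ell\}$ and $S=\int_\Gamma\rho$.

At each point of $\Gamma$, some $j$ has $n_j\ge T/K$. For this $j$ and all $v_j\le\ell^{-2}T^{-1/2}$, the exponent in \eqref{eq:factor} is at least $-4$. Since the total mass is one, $S\lessapprox T^{-3/2}$.

Now consider a state in $\mathcal H$ with $J=j$, so that $v_j\lessapprox T^{-1/2}$. If $n_j\le\delta T$ or $cv_j\le\delta$, then $u\lessapprox\sqrt\delta$, and so $u\le1/\ell$ when $\gamma$ is small. Hence $(\lambda,n)\in\Gamma$, and the exponent in \eqref{eq:factor} is at most $1$. Integrating over $v_j$ and summing over $j$, these states have probability
\[
\lessapprox S\bigl(\delta^2T^2\cdot T^{-1/2}+T^2\cdot\delta T^{-1/2}\bigr)\lessapprox\delta .
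\]
This proves \eqref{eq:active}.

\emph{Step 5: the rebounds agree.} Assume $\mathcal G$, $\mathcal H$, \eqref{eq:counts}, $n_J>\delta T$ and $cv_J>\delta$. Drop the subscript $J$, and let $m_0=n/\ell^5$. At all times up to $m_0$, both $I-\theta$ and $I'-\theta$ are at least $c/(2m_0)=c\ell^5/(2n)$. The final values $I(n)-\theta$ and $I'(n')-\theta$ are at most $c\ell^3/n$. So the minima defining $M(n)$ and $M'(n')$ are attained after $m_0$.

Take a real $t$ and an integer $i$ in $[m_0,T]$ with $|i-t|\le3\varepsilon^3n$. Then
\[
c\,|I'(i)-I(t)|\le c\,\frac{|N(i)-B(t)|}{i}+c\,|B(t)+c|\,\frac{|i-t|}{it}\lessapprox\frac{\varepsilon^{3/2}}{\sqrt\delta}+\frac{\varepsilon^3}{\delta}\le2\varepsilon .
\]
This applies to the pair $(t,i)=(n,n')$. Moreover, every point of $[m_0,n]$ is within $3\varepsilon^3n$ of an integer in $[m_0,n']$, and conversely. Hence $c|v'-v|\lessapprox\varepsilon$. Since $cv>\delta$, we get $v'>0$ when $\gamma$ is small. By Lemma~\ref{lem:wellposed}, $J'=J$ and all other rebounds vanish in both models.

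\emph{Step 6: conclusion.} On $\mathcal H$ we have $|Z_k|\le\sqrt\ell$. Steps 3--5 and \eqref{eq:Z0} now show that, outside an event of probability $\lessapprox\delta$, we have $J'=J$ and the sum in the theorem is $\lessapprox\varepsilon$. On the same event, using the sample variances changes each $\sigma_k^2$ by at most $\ell/\sqrt{n_k'}\lessapprox T^{-1/4}$, which preserves this bound. For small $\gamma$ and large $T$, both bounds are at most $T^{-1/18}$.

The statements about distributions follow because $|G|$ and every $\chi^2_d$ with $d\ge2$ have densities bounded by one.
\end{proof}

\end{document}
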